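# The time horizon of single-ensemble multilevel Monte Carlo for ensemble Kalman methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-ensemble multilevel Monte Carlo computes one Kalman gain from a signed sum of sample covariances. Its error is known to be small for a fixed number of steps, and experiments suggest that it does not grow over time. We ask how many steps the method can take. At tolerance $\epsilon$, the mean error is doubly exponentially large after $O(\log\epsilon^{-1})$ steps. This holds in any dimension, for a class of nonlinear, fully observed filtering problems and for linear ensemble Kalman inversion. For stable linear filters the logarithmic horizon is sharp, although a typical run stays accurate exponentially long. In the standard Ornstein–Uhlenbeck test, the error passes from $O(\epsilon)$ to explosion at $(\frac53+o(1))\log_3\epsilon^{-1}$ steps. With a backward Euler hierarchy, the ensemble diverges almost surely.

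## 1 Introduction

Ensemble Kalman methods approximate a mean-field model by interacting particles. The single-ensemble multilevel algorithm of Hoel, Law and Tempone [6] spreads these particles over a hierarchy of forward models and moves them with a common gain. Bouillon, Ingelaere and Samaey [1] extend it from the ensemble Kalman filter (EnKF) to a family that includes the deterministic filter (DEnKF) and ensemble Kalman inversion (EKI). They bound the $L^p$ error after a fixed number $N$ of steps by a multiple of $\epsilon\log(\epsilon^{-1})^N$.

A multilevel covariance can have negative eigenvalues. We determine how this limits the number of steps.

### 1.1 Negative variances

In [1, 6], negative eigenvalues are removed from the matrix that is inverted in the gain, but they remain in the numerator. Consider a scalar EnKF with unit observation map and unit noise variance. If the multilevel variance $\widehat C$ is negative, the gain equals $\widehat C$, and the update multiplies distances between particles by about $1+|\widehat C|$. A large negative variance is therefore roughly cubed at each step, for as long as its sign persists. This growth competes with the small probability of starting and sustaining it.

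### 1.2 Related work and objectives

The bounds in [1, 3, 6] are for fixed $N$. The recent analysis [2] of a related scheme for McKean–Vlasov equations also fixes the final time. To run inversion methods for $N\asymp\epsilon^{-0.1}$ steps, [1, Section 7.2] assumes, on numerical evidence, an $O(\epsilon)$ bound in $L^p$ that is uniform in $N$. For the single-level linear EnKF, time-uniform estimates are known: see [4] for scalar models, including unstable ones, and [5] for multivariate covariances and gains.

The idea of weighing a rare event against doubly exponential growth is due to Hutzenthaler, Jentzen and Kloeden [7], who also proved divergence of the multilevel Euler method [8]. Tan and Chen [10] find a cubic instability in a discretized ensemble Langevin sampler. Kelly, Majda and Tong [9] construct a nonlinear model on which ensemble Kalman filters diverge. In these works the single-level scheme is already unstable, whereas here the signed estimator creates the instability. Blow-up caused by indefinite thresholded covariances has been observed numerically [12].

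Our objectives are (i) to disprove time-uniform $L^p$ bounds for the multilevel algorithm, (ii) to locate the step at which accuracy is lost, and (iii) to explain why experiments do not show this.

### 1.3 Overview of the paper

Sections 2 and 3 fix the notation and the algorithms. Section 4 states the results, which are proved in sections 5–7. Section 8 concludes, and appendix A treats the Ornstein–Uhlenbeck examples.

## 2 Notation and prerequisites

We write $|\cdot|$ for the Euclidean or operator norm, $|\cdot|_F$ for the Frobenius norm, and $\|X\|_p=\mathbb E[|X|_F^p]^{1/p}$. The operator $I^+$ sets the negative eigenvalues of a symmetric matrix to zero. Positive constants $c,c_1,\dots$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on the problem and the hierarchy. Except in the proof of theorem 4, they do not depend on the tolerance, the number of levels, the ensemble sizes or the time.

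We use four standard facts.

**Property 1 (Small balls and shifts).** Let $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^m$. For $\delta\le1$, we have $\mathbb P(|X|\le\delta)\ge(c\delta)^m$, where $c$ depends only on $m$ and a bound on $|\Sigma|$. If $\Sigma\succ0$ and $B=-B$ is a Borel set, then
$$\mathbb P(X-s\in B)\ge\exp(-s^\top\Sigma^{-1}s/2)\,\mathbb P(X\in B).$$

**Property 2 (Gaussian moments).** Let the column pairs $(z_j,z_j')$ of two $d\times m$ matrices $Z,Z'$ be i.i.d. centered Gaussians with $\|z_1\|_2\le s$ and $\|z_1'\|_2\le s'$. For deterministic $Y\in\mathbb R^{d\times m}$ and $p\ge2$,
$$\|Z\|_p\lesssim s(\sqrt m+\sqrt p),\qquad\|YZ^\top\|_p\lesssim s\sqrt p\,|Y|_F,\qquad\|ZZ'^\top-\mathbb E ZZ'^\top\|_p\lesssim ss'(\sqrt{mp}+p).$$
The constants depend only on $d$. These are moment forms of Gaussian concentration and Bernstein's inequality [11, Chapters 2–3].

**Property 3 (Matrix functions).** If $\phi$ is $1$-Lipschitz on an interval containing the spectra of symmetric matrices $S,T$, then $|\phi(S)-\phi(T)|_F\le|S-T|_F$.

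**Property 4 (Helmert transformation, as used in [4]).** Multiply a $d\times J$ matrix of particles on the right by a fixed orthogonal matrix with last column $J^{-1/2}(1,\dots,1)^\top$. The last column of the product is $\sqrt J$ times the sample mean. The other columns form the *anomalies* $X$, and the sample covariance is $XX^\top/(J-1)$. For i.i.d. Gaussian particles, the columns of $X$ are i.i.d. centered Gaussians with the same covariance, independent of the sample mean.

## 3 Presentation of the algorithms

Let $\{\mathcal G_\ell\}_{\ell\ge0}$ approximate a forward model $\mathcal G$ on $\mathbb R^d$. The ensemble consists of fine subensembles $(\ell,\mathrm F)$, $0\le\ell\le L$, which use $\mathcal G_\ell$, and coarse subensembles $(\ell,\mathrm C)$, $1\le\ell\le L$, which use $\mathcal G_{\ell-1}$. Each subensemble on level $\ell$ has $J_\ell\ge2$ particles, and $J=\sum_\ell J_\ell$.

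Fine and coarse partners share their initial value and their randomness. Different pairs and different steps use independent inputs. The initial law is Gaussian, possibly degenerate, and the data $y_n$ are deterministic.

Give subensemble $i$ the sign $s_i=1$ if it is fine and $s_i=-1$ if it is coarse. The multilevel mean $\widehat E$ and the multilevel (cross-)covariances $\widehat C$ are the signed sums of the subensembles' sample statistics.

At step $n\ge0$, each particle $u_n$ produces a forecast $v_n$ and a predicted observation $g_n$ with its own model:

- For the filters, $v_n=\mathcal G_\ell(u_n)$ and $g_n=Hv_n$.
- For EKI, $v_n=u_n$ and $g_n=\mathcal G_\ell(u_n)$. A constant step size is absorbed into the noise covariance $\Gamma\succ0$.

With $\xi_n\sim\mathcal N(0,I)$, the update is
$$u_{n+1}=v_n+K_n\bigl(y_{n+1}-\kappa g_n-(1-\kappa)\widehat E(g_n)+\rho\sqrt\Gamma\,\xi_n\bigr).\tag{1}$$
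Here $(\kappa,\rho)=(1,1)$ for the EnKF and EKI, and $(\kappa,\rho)=(\frac12,0)$ for the DEnKF. The *standard gain* is
$$K_n=\widehat C_n^{vg}(\Gamma+P_n)^{-1},\qquad P_n=\begin{cases}HI^+(\widehat C_n^{vv})H^\top&\text{for the filters},\\ I^+(\widehat C_n^{gg})&\text{for EKI}.\end{cases}\tag{2}$$
For the filters, this is the gain of [6, (2.15)] and [1, Appendix A]. For EKI, we apply $I^+$ to the covariance that occurs in the inverse. The *clipped gain* for the filters also replaces the numerator by $I^+(\widehat C_n^{vv})H^\top$. We use the standard gain unless stated otherwise.

The quantity of interest is the mean $\bar m_N$ of the mean-field particle, which follows (1) with $\mathcal G$ and exact moments. Its estimator is $\hat m_N=\widehat E(u_N)$, written $\hat m_N^+$ for the clipped gain.

## 4 Theoretical properties and the time horizon

### 4.1 Assumptions

The first two assumptions lead to explosion. They place no restriction on the stability of the dynamics.

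**Assumption 1 (Filters).** The matrix $H$ is injective and $\mathcal G_\ell(u)=f_\ell(u)+w_\ell$, with uniformly Lipschitz $f_\ell$. The $w_\ell$ are jointly Gaussian and centered, with uniformly bounded covariances, and $\operatorname{Cov}(w_0)\succ0$. For some $k\ge1$, the pair $(w_k,w_{k-1})$ has nonsingular covariance and $|f_{k-1}(u)-f_{k-1}(u')|\gtrsim|u-u'|$.

**Assumption 2 (EKI).** We have $\mathcal G_\ell(u)=A_\ell u$ with uniformly bounded $A_\ell$, and $\operatorname{Cov}(u_0)\succ0$. For some $k\ge1$, $A_{k-1}\ne0$ and $A_k\ne A_{k-1}$.

The next two are used to locate the horizon. Put $h_\ell=2^{-\beta\ell/2}$.

**Assumption 3 (Stable linear filters).** We have $H=\Gamma=I$, bounded data, $\mathcal G(u)=Au+w$ and $\mathcal G_\ell(u)=A_\ell u+w_\ell$. The noises are jointly Gaussian and centered, and $Q=\operatorname{Cov}(w)\succ0$. Moreover, $|A_\ell|\le\alpha<1$ and $|A_\ell-A|+\|w_\ell-w\|_2\lesssim h_\ell$.

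**Assumption 4 (Monotone scalar hierarchy).** Assumption 3 holds with $d=1$, $0\le A_0\le A_1\le\cdots$ and $A>0$. For $\ell\ge1$, the covariance matrix of $(w_\ell,w_{\ell-1})$ has determinant $\gtrsim h_\ell^2$.

Assumption 4 implies assumption 1. If $\mathcal G_\ell$ costs $O(2^{\gamma\ell})$ with $0<\gamma<\beta$, then [1, Theorem 1] chooses
$$L=\lfloor2\log_2(\epsilon^{-1})/\beta\rfloor,\qquad J_\ell\asymp\epsilon^{-2}2^{-(\beta+2\gamma)\ell/3}.\tag{3}$$
Define
$$R=\Bigl(\sum_{\ell=0}^Lh_\ell/J_\ell\Bigr)^{-1},\qquad\nu=\min\Bigl\{2,\frac{7\beta-4\gamma}{3\beta}\Bigr\}\in(1,2].$$
Summing geometric series shows that, under (3),
$$h_L\asymp\sum_\ell h_\ell J_\ell^{-1/2}\asymp\epsilon,\qquad R\lesssim J\asymp\epsilon^{-2},\qquad R=\epsilon^{-\nu+o(1)}.\tag{4}$$
If $\beta<4\gamma$, then also $R\asymp J_L/h_L$.

### 4.2 Explosion and accuracy

Our first theorem holds for every choice of ensemble sizes.

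**Theorem 1.** *Consider the EnKF or DEnKF under assumption 1, or EKI under assumption 2. There is a constant $c$ such that, for all $L\ge k$, all $J_\ell\ge2$, all data, all $N\ge2$ and all $z\in\mathbb R^d$,*
$$\mathbb E|\hat m_N-z|\ge\exp\bigl(2\cdot3^{N-2}-cJN(N+\log J)\bigr).$$

*Proof.* See section 5. ∎

**Theorem 2.** *Consider the EnKF or DEnKF under assumption 3 and (3). For every $p\ge2$, there are $c,\epsilon_0>0$ such that the following hold for $\epsilon\le\epsilon_0$.*

1. *The clipped filter satisfies $\sup_N\|\hat m_N^+-\bar m_N\|_p\lesssim\epsilon$.*
2. *With the same inputs, the standard and clipped filters coincide for $N$ steps with probability at least $1-N\exp(-cR)$.*
3. *The standard filter satisfies $\|\hat m_N-\bar m_N\|_p\lesssim\epsilon$, uniformly over all $N$ with $3^N\le cR/\log R$.*

*Proof.* See section 6. ∎

When $\beta<4\gamma$, the finest level offers a more likely route to explosion than the one used for theorem 1.

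**Theorem 3.** *Consider the EnKF or DEnKF under assumption 4 and (3), with $\beta<4\gamma$. There is a constant $c$ such that, for small $\epsilon$ and $1\le N\le3\log_3\epsilon^{-1}$,*
$$\mathbb E|\hat m_N-\bar m_N|\ge\exp(3^{N-1}-cRN^2).$$

*Proof.* See section 7. ∎

**Corollary 1 (The horizon).** *Let assumptions 1 and 3 and the choice (3) hold, and fix $p\ge2$ and $\delta>0$. For small $\epsilon$,*
$$\|\hat m_N-\bar m_N\|_p\ \begin{cases}\lesssim\epsilon&\text{for all }N\le(\nu-\delta)\log_3\epsilon^{-1},\\ \ge\exp(3^{N-2})&\text{for all }N\ge(2+\delta)\log_3\epsilon^{-1}.\end{cases}$$
*The thresholds match if $\beta\ge4\gamma$. Under assumption 4, the factor $2+\delta$ can be replaced by $\nu+\delta$, so they match for all $\beta>\gamma$.*

*Proof.* Insert (4) into theorem 1 and theorem 2(3). For the last claim with $\beta<4\gamma$, use theorem 3 up to $3\log_3\epsilon^{-1}$ steps and theorem 1 afterwards. ∎

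The Ornstein–Uhlenbeck hierarchy tested in [1] satisfies assumption 4 with $\nu=5/3$; see appendix A.

**Remark 1 (Relation to earlier bounds and experiments).** The theorems of [1, 6] fix $N$ before sending $\epsilon$ to zero, so they are not contradicted. Theorem 1 rules out their time-uniform versions. In particular, the assumption in [1, Section 7.2] fails for linear EKI with constant steps and gain (2). By theorem 2(1–2), however, a stable linear filter has error $O(\epsilon)$ *in probability* at every step up to $\exp(cR/2)$. An empirical root-mean-square error over a few runs will therefore look uniform in time.

Divergence becomes certain if a coarse model is the least contractive one.

**Theorem 4.** *Consider the scalar EnKF or DEnKF with $H=\Gamma=1$ and $\mathcal G_\ell(u)=A_\ell u+w_\ell$, where the $w_\ell$ are jointly Gaussian and centered. Fix $L$ and any $J_\ell\ge2$. Suppose that, for some $1\le k\le L$, the pair $(w_k,w_{k-1})$ has nonsingular covariance and $|A_{k-1}|=\max_{\ell\le L}|A_\ell|>0$. Then the diameter of the forecast ensemble tends to infinity almost surely. If $|A_{k-1}|>1$, this also holds with the clipped gain.*

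*Proof.* See section 7. ∎

## 5 Proof of theorem 1

We first reduce the claim to a lower bound on the gain.

**Lemma 1.** *For the EnKF and EKI, $\mathbb E|\hat m_N-z|\gtrsim J_0^{-1/2}\,\mathbb E|K_{N-1}|$. For the DEnKF under assumption 1, the same holds with $I-K_{N-1}H$ in place of $K_{N-1}$.*

*Proof.* The perturbations on levels $\ell\ge1$ cancel in the multilevel mean. Writing $\bar\xi_n$ for their level-$0$ sample mean, we get
$$\hat m_{n+1}=\widehat E(v_n)+K_n\bigl(y_{n+1}-\widehat E(g_n)+\rho\sqrt\Gamma\,\bar\xi_n\bigr).\tag{5}$$
Thus $\hat m_N-z=Y+TZ$, where $Z$ is a centered Gaussian with covariance $\succeq cJ_0^{-1}I$, independent of $(Y,T)$. For $\rho=1$, take $T=K_{N-1}$ and $Z=\sqrt\Gamma\,\bar\xi_{N-1}$. For the DEnKF, take $T=I-K_{N-1}H$ and let $Z$ be the level-$0$ sample mean of the last model noise. Independence then follows from property 4.

By symmetry of $Z$, we have $\mathbb E|Y+TZ|\ge\mathbb E|TZ|\gtrsim J_0^{-1/2}\mathbb E|T|$. ∎

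The *offset* of a particle is its difference from the last particle of its subensemble. We denote offsets by $\partial$. By (1),
$$\partial u_{n+1}=\partial v_n-\kappa K_n\partial g_n+\rho K_n\sqrt\Gamma\,\partial\xi_n.\tag{6}$$
The *outlier* is the first particle of $(k,\mathrm C)$, and $x_n$ denotes its offset $\partial u_n$.

**Lemma 2.** *Fix $c_1\in(0,1]$. There is an $\eta_0>0$ with the following property. Let $t>0$ and $0<\eta\le\eta_0$. Suppose that the outlier's offsets $a=\partial v_n$ and $b=\partial g_n$ have norms in $[c_1t,t/c_1]$. Suppose that all other $\partial v_n$ and $\partial g_n$, and all $\xi_n$, have norm at most $\eta t/J^2$. Then, for some $\mu\asymp1+t^2/J_k$,*
$$x_{n+1}=\mu\,(a+O(\eta t)),$$
*and all other offsets $\partial u_{n+1}$ are $O(\mu\eta t/J^2)$. Moreover, $|K_n|\gtrsim t^2/J_k$ and, for the filters, $|I-K_nH|\gtrsim t^2/J_k$.*

*Proof.* A sample cross-covariance on level $\ell$ equals
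$$\frac1{2J_\ell(J_\ell-1)}\sum_{j,j'}(v^j-v^{j'})(g^j-g^{j'})^\top.$$
This is $ab^\top/J_k+O(\eta t^2/J^2)$ for $(k,\mathrm C)$, and $O(\eta t^2/J^2)$ for every other subensemble. There are $2L+1\le J$ subensembles, so
$$\widehat C_n^{vg}=-J_k^{-1}\bigl(ab^\top+O(\eta t^2)\bigr).\tag{7}$$
The same holds for $\widehat C_n^{vv}$ with $aa^\top$, and for $\widehat C_n^{gg}$ with $bb^\top$.

The matrix $P_n$ may be very large. We claim that nevertheless
$$q:=b^\top(\Gamma+P_n)^{-1}b\asymp t^2.$$
The upper bound follows from $P_n\succeq0$. For the lower bound, it suffices to find $\zeta$ with $P_n\zeta=0$, $|\zeta|\lesssim1$ and $|b^\top\zeta|\gtrsim t$. The Cauchy–Schwarz inequality then gives $q\ge(b^\top\zeta)^2/\zeta^\top\Gamma\zeta\gtrsim t^2$.

For EKI, let $\zeta$ be a unit eigenvector for the smallest eigenvalue of $\widehat C_n^{gg}$. Compare its Rayleigh quotient with that of $b$. For small $\eta_0$, the eigenvalue is negative and $(b^\top\zeta)^2\ge|b|^2-O(\eta t^2)\ge|b|^2/2$, as required.

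For the filters, the same argument gives a unit vector $e$ with $I^+(\widehat C_n^{vv})e=0$ and $(a^\top e)^2\ge|a|^2/2$. Take $\zeta=H(H^\top H)^{-1}e$. Then $H^\top\zeta=e$, so $P_n\zeta=0$ and $b^\top\zeta=a^\top e$. This proves the claim.

By (7), $|K_n|\lesssim t^2/J_k$ and $K_nb=-J_k^{-1}(qa+O(\eta t^3))$. The statements on offsets follow from (6) with $\mu=1+\kappa q/J_k$. The two lower bounds follow by applying $K_n$ to $b$ and $I-K_nH$ to $a$. ∎

Next, we create an outlier. For EKI, this has to be done even though partners receive identical inputs.

**Lemma 3.** *Let $D_0\ge1$ and $D=D_0\sqrt{J_k}$. There is a unit vector $e$, with $A_{k-1}e\ne0$ in the case of EKI, and there are reference values for the initial particles and the inputs of step $0$, such that the following hold.*

1. *The reference values equal the means, except for a shift of size $O(D)$ in nondegenerate Gaussian inputs of the first pair on level $k$.*
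2. *If every input is within $\delta\le\delta_0J^{-4}$ of its reference value, then $|x_1|\ge cD$ and all other offsets $\partial u_1$ have norm at most $c'J^2\delta$. For EKI, also $\bigl|x_1/|x_1|-e\bigr|\le c'J^2\delta$.*

*Here $e$ and $c$ are independent of $D_0$, while $\delta_0$ and $c'\ge1$ may depend on it.*

*Proof.* For the filters, take any $e$ and give the pair the reference noise $(w_k,w_{k-1})=(0,De)$. Apply lemma 2 with $t=D$ and $\eta=O(J^2\delta/D)$.

For EKI, choose $e$ outside the two proper subspaces $\ker A_{k-1}$ and $\ker(A_k-A_{k-1})$. Give the pair the initial value $\mathbb Eu_0+De$, and put
$$b_{\mathrm F}=DA_ke,\qquad b_{\mathrm C}=DA_{k-1}e,\qquad r=b_{\mathrm F}-b_{\mathrm C}.$$
At the reference values, $\widehat C_0^{vg}=Der^\top/J_k$ and $|P_0|\lesssim D_0^2$. Hence $K_0=De\,\psi^\top$ with $\psi=(\Gamma+P_0)^{-1}r/J_k$, and
$$\psi^\top r\ge\frac{|r|^2}{J_k(|\Gamma|+|P_0|)}\gtrsim1$$
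uniformly in $D_0\ge1$.

Choose the pair's reference perturbation by $\sqrt\Gamma\xi_0=b_{\mathrm F}-r/(\psi^\top r)$, which is $O(D)$. By (6), the fine offset becomes zero and the coarse offset becomes $(\psi^\top r)De$. All other offsets remain zero.

Now move each input by at most $\delta$, allowing constants to depend on $D_0$. The covariances change by $O(JD\delta)$. By property 3 and the resolvent identity, so do $(\Gamma+P_0)^{-1}$ and $K_0$. By (6), the new offsets change by $O(JD^2\delta)=O(J^2\delta)$. ∎

*Proof of theorem 1.* Set the reference inputs of steps $1,\dots,N-1$ to zero. Let $\Omega_N$ be the event that every input up to step $N-1$ is within $\delta=J^{-4}c_4^{-N}$ of its reference value. The constants $D_0$ and $c_4$ are fixed below. By independence and property 1,
$$\mathbb P(\Omega_N)\ge\exp(-O(J))\,(c\delta)^{O(JN)}\ge\exp\bigl(-O(JN(N+\log J))\bigr).\tag{8}$$

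Write $t_n=|x_n|$. Call the ensemble *$\eta$-dominated* at time $n$ if $t_n\ge1$, all other offsets have norm at most $\eta t_n/J^2$, and, for EKI, $|x_n/t_n-e|\le\eta$.

Suppose this holds on $\Omega_N$ at a time $1\le n\le N-1$, with $\eta\ge J^2\delta$ sufficiently small. Then the outlier's offsets $\partial v_n$ and $\partial g_n$ have norms $\asymp t_n$. For the filters, this follows from the two-sided Lipschitz bound and the injectivity of $H$. For EKI, it follows from $A_{k-1}e\ne0$. All other forecast offsets are $O(\eta t_n/J^2)$.

Lemma 2 therefore gives constants $c_2\le1\le c_3$, independent of $D_0$ and $c_4$, such that
$$t_{n+1}\ge c_2t_n^3/J_k.\tag{9}$$
It also shows that the ensemble is $c_3\eta$-dominated at time $n+1$, provided $t_{n+1}\ge1$.

Put $T_n=t_n\sqrt{c_2/J_k}\le t_n$, so that (9) reads $T_{n+1}\ge T_n^3$. By lemma 3, we can fix $D_0$ so that $\log T_1\ge1$. The ensemble is then $c'c_4^{-N}$-dominated at time $1$. Fix $c_4$ so large that lemma 3 applies and that $c'(c_3/c_4)^N$ is sufficiently small for all $N\ge2$. Induction now gives domination and $\log T_n\ge3^{n-1}$ for $1\le n\le N-1$.

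By lemma 2 at step $N-1$, the matrix in lemma 1 has norm $\gtrsim T_{N-1}^2\ge\exp(2\cdot3^{N-2})$ on $\Omega_N$. Lemma 1 and (8) finish the proof. ∎

## 6 Proof of theorem 2

Write $\widehat C_n=\widehat C_n^{vv}$ and $M_n=I-\kappa K_n$. For subensemble $i$, let $A_i$ be the matrix of its model. Let $X_n^i$, $U$, $W_n^i$ and $\Xi_n$ be the anomalies of its forecasts, initial particles, model noise and perturbations. Partners share $U$ and $\Xi_n$. For either gain,
$$X_{n+1}^i=A_iM_nX_n^i+Z_{n+1}^i,\qquad Z_{n+1}^i=\rho A_iK_n\Xi_n+W_{n+1}^i,\qquad X_0^i=Z_0^i=A_iU+W_0^i.\tag{10}$$

Lemmas 4–6 concern the clipped gain $K_n=\chi(\widehat C_n)$, where $\chi(x)=x^+/(1+x^+)$. Then $|K_n|,|M_n|\le1$. Conditionally on the inputs that determine the forecasts at step $n$, the columns of $(Z_{n+1}^{\ell,\mathrm F},Z_{n+1}^{\ell,\mathrm C})$ are i.i.d. centered Gaussians. They have $L^2$ norm $O(1)$, and their fine–coarse differences have $L^2$ norm $O(h_\ell)$. The same holds for $Z_0$.

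With $Q_\ell=\operatorname{Cov}(w_\ell)$, define auxiliary covariances that use the random gains:
$$B_0^\ell=A_\ell\operatorname{Cov}(u_0)A_\ell^\top+Q_\ell,\qquad B_{n+1}^\ell=A_\ell(M_nB_n^\ell M_n+\rho K_n^2)A_\ell^\top+Q_\ell.$$
They are positive semi-definite and, since $\alpha<1$, bounded by a deterministic constant.

**Lemma 4.** *Uniformly in $n\ge0$ and $p\ge2$, we have $\|\widehat C_n-B_n^L\|_p\lesssim\sqrt p\,\epsilon+p/R$.*

*Proof.* Fix a level $\ell$, and put $m=J_\ell-1$ and $\omega=\sqrt{p/m}+p/m$. Since $|A_iM_n|\le\alpha$ and $|A_\ell-A_{\ell-1}|\lesssim h_\ell$, recursion (10) and property 2 give
$$\|X_n^i\|_p\lesssim\sqrt m+\sqrt p,\qquad\|X_n^{\ell,\mathrm F}-X_n^{\ell,\mathrm C}\|_p\lesssim h_\ell(\sqrt m+\sqrt p).\tag{11}$$

Let $E_n^i$ be $X_n^iX_n^{i\top}/m$ minus the matrix $B_n$ of the model used by $i$. Then
$$E_{n+1}^i=A_iM_nE_n^iM_nA_i^\top+\Delta^i,\qquad m\Delta^i=YZ^\top+ZY^\top+ZZ^\top-\mathbb E_n[ZZ^\top].$$
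Here $Y=A_iM_nX_n^i$, $Z=Z_{n+1}^i$, and $\mathbb E_n$ is the conditional expectation described above. The initial value $E_0^i$ has the form of $\Delta^i$ with $Y=0$.

Property 2, applied conditionally, and (11) give $\|\Delta^i\|_p\lesssim\omega$. Expand $\Delta^{\ell,\mathrm F}-\Delta^{\ell,\mathrm C}$ bilinearly, so that each term contains one fine–coarse difference. The same estimates bound its norm by $O(h_\ell\omega)$. Hence $\|E_n^i\|_p\lesssim\omega$ and
$$\|E_{n+1}^{\ell,\mathrm F}-E_{n+1}^{\ell,\mathrm C}\|_p\le\alpha^2\|E_n^{\ell,\mathrm F}-E_n^{\ell,\mathrm C}\|_p+O(h_\ell\omega).$$
These differences are therefore $O(h_\ell\omega)$ for all $n$.

The $B_n^\ell$ telescope, so $\widehat C_n-B_n^L=\sum_is_iE_n^i$. Sum over the levels and use (4). ∎

**Lemma 5.** *Let $\bar C_n$ be the mean-field forecast covariance. Uniformly in $n\ge0$ and $p\ge2$, we have $\|\widehat C_n-\bar C_n\|_p\lesssim\sqrt p\,\epsilon+p/R$.*

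*Proof.* We have $\bar C_{n+1}=A\phi(\bar C_n)A^\top+Q$, where $\phi(x)=(1-\kappa\chi(x))^2x+\rho\chi(x)^2$. For $x\ge0$ and $r=1/(1+x)$, the derivative $\phi'(x)$ equals $r^2$ for the EnKF and $(1+r^2+2r^3)/4$ for the DEnKF. Thus $\phi$ is $1$-Lipschitz on $[0,\infty)$. The function $\chi$ is $1$-Lipschitz on $\mathbb R$.

By property 3 and the boundedness of $B_n^L$,
$$M_nB_n^LM_n+\rho K_n^2=\phi(B_n^L)+O(|\widehat C_n-B_n^L|_F).$$
Consequently,
$$|B_{n+1}^L-\bar C_{n+1}|_F\le\alpha^2|B_n^L-\bar C_n|_F+O(|\widehat C_n-B_n^L|_F+h_L).$$
The initial difference is $O(h_L)$. Iterate and apply lemma 4. ∎

**Lemma 6.** *For fixed $p\ge2$, we have $\sup_N\|\hat m_N^+-\bar m_N\|_p\lesssim\epsilon$.*

*Proof.* Let $\mu_n^i$ be the forecast sample means, $\hat\mu_n=\sum_is_i\mu_n^i$, and $\bar\mu_n$ the mean-field forecast mean. Define $q_0^\ell=A_\ell\mathbb Eu_0$ and
$$q_{n+1}^\ell=A_\ell\bigl(M_nq_n^\ell+K_n(y_{n+1}-(1-\kappa)\hat\mu_n)\bigr).$$
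For $i$ on level $\ell$, subtract from $\mu_n^i$ the vector $q_n$ of its model and multiply by $\sqrt{J_\ell}$. By property 4, the result obeys (10) with a single column. It therefore satisfies (11) with $m=1$. Summing over the levels, $r_n=\hat\mu_n-q_n^L$ satisfies $\|r_n\|_p\lesssim\epsilon$.

With $\bar K_n=\chi(\bar C_n)$, we have
$$q_{n+1}^L=A_L\bigl((I-K_n)q_n^L+K_ny_{n+1}-(1-\kappa)K_nr_n\bigr),\qquad\bar\mu_{n+1}=A\bigl((I-\bar K_n)\bar\mu_n+\bar K_ny_{n+1}\bigr).$$
The sequence $\bar\mu_n$ is bounded, and $|I-K_n|\le1$. Therefore
$$|q_{n+1}^L-\bar\mu_{n+1}|\le\alpha|q_n^L-\bar\mu_n|+O(|K_n-\bar K_n|+|r_n|+h_L).$$
Lemma 5, property 3 and $1/R\lesssim\epsilon$ give $\|K_n-\bar K_n\|_p\lesssim\epsilon$. Hence $\|\hat\mu_n-\bar\mu_n\|_p\lesssim\epsilon$ uniformly in $n$. The claim follows from (5) and $\|\bar\xi_n\|_p\lesssim J_0^{-1/2}\lesssim\epsilon$. ∎

*Proof of theorem 2.* Part 1 is lemma 6.

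For part 2, apply lemma 5 with exponent $p'=cR$. Since $\epsilon^2R\lesssim1$, a small constant $c$ gives $\|\widehat C_n-\bar C_n\|_{p'}\le\lambda_{\min}(Q)/3$. As $\bar C_n\succeq Q$, Markov's inequality yields
$$\mathbb P(\widehat C_n\not\succeq0)\le3^{-cR}.$$
The two filters agree until the first such event, so a union bound proves part 2.

For part 3, consider the standard filter. Let $S$ be the maximum of $1$ and the norms of all initial particles, model noises and perturbations used in $N$ steps. Gaussian tails and a union bound give $\|S\|_q\lesssim\sqrt{q+\log(JN)}$ for all $q\ge2$.

Let $V_n$ be the maximum of $S$ and all particle norms at time $n$. We have $|K_n|\le|\widehat C_n|\lesssim LV_n^2$, so (1) gives $V_{n+1}\lesssim L^2V_n^3$. Thus $|\hat m_N|\le(c'LS)^{3^N}$ for some constant $c'$. For $3^N\le R$, it follows that $\|\hat m_N\|_{2p}\le R^{O(3^N)}$.

By Hölder's inequality and parts 1 and 2,
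$$\|\hat m_N-\hat m_N^+\|_p\le R^{O(3^N)}\bigl(N\exp(-cR)\bigr)^{1/(2p)}.$$
This is $O(\epsilon)$ when $3^N$ is at most a small multiple of $R/\log R$. Part 1 completes the proof. ∎

## 7 Proofs of theorems 3 and 4

Here $d=1$. For anomalies on level $\ell$, put $[X]=|X|/\sqrt{J_\ell-1}$, and let $\langle\cdot,\cdot\rangle$ be the corresponding inner product. Since $K_n<1$, the scalar $M_n$ is positive. It is common to all subensembles, so we divide it out. Define
$$A_*=\max_{\ell\le L}|A_\ell|,\qquad\theta_i=A_i/A_*,\qquad\Pi_0=1,\qquad\Pi_{n+1}=A_*M_n\Pi_n,\qquad z_n^i=X_n^i/\Pi_n.$$
By (10),
$$z_{n+1}^i=\theta_iz_n^i+\theta_i\frac{\rho K_n}{M_n}\frac{\Xi_n}{\Pi_n}+\frac{W_{n+1}^i}{\Pi_{n+1}},\qquad\widehat C_n=\Pi_n^2\sum_is_i[z_n^i]^2.\tag{12}$$

Call step $n$ *negative* if $\widehat C_n\le-(6/A_*)\Pi_n^2$. At such a step, the standard gain is $K_n=\widehat C_n$. Then $|\rho K_n/M_n|\le1$ and, as $\kappa\ge\frac12$, we have $\Pi_{n+1}\ge3\Pi_n^3$. If steps $0,\dots,n-1$ are negative, then
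$$\Pi_j\ge3^{(3^j-1)/2}\ge3^j\qquad(j\le n).\tag{13}$$
For the clipped gain, negative steps instead give $K_j=0$ and $\Pi_j=A_*^j$.

*Proof of theorem 3.* Here $A_*=A_L\asymp1$. Let $T\ge1$ be a constant, fixed below. Put $\delta=TNh_L$, which is at most $1$ for small $\epsilon$. Choose a vector $b$ on level $L$ with $[b]^2=1/h_L$. Set $\widetilde W=W$, except that
$$\widetilde W_0^{L,\mathrm F}=W_0^{L,\mathrm F}-b,\qquad\widetilde W_0^{L,\mathrm C}=W_0^{L,\mathrm C}-(1+\delta)b.$$
Consider the event that, on every level and for every $n\ge0$,
$$[U],\quad[\Xi_n],\quad[\widetilde W_n^i],\quad h_\ell^{-1}[\widetilde W_n^{\ell,\mathrm F}-\widetilde W_n^{\ell,\mathrm C}]\quad\text{are at most }c_5(n+1).\tag{14}$$
The last condition is omitted on level $0$.

Without the shift, Chebyshev's inequality shows that each level satisfies (14) with probability at least $\frac12$, for a large constant $c_5$. By assumption 4, the covariance of $(w_L,(w_{L-1}-w_L)/h_L)$ is bounded and has determinant bounded below. Its inverse is therefore bounded. In these coordinates, the shift is $(b,TNb)$. By property 1 and $J_L/h_L\asymp R$, the event (14) has probability at least
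$$2^{-L-1}\exp(-O(T^2N^2R)).\tag{15}$$

We show by induction that, on this event, all steps $n<N$ are negative. Suppose that the steps before $n$ are negative. Let $\tilde z$ solve the recursion in (12) with the same gains, but with $\widetilde W$ in place of $W$, including in the initial value.

By (13) and (14), the forcing terms are summable. Also $|\theta_i|\le1$ and $|\theta_{\ell,\mathrm F}-\theta_{\ell,\mathrm C}|\lesssim h_\ell$. With constants independent of $T$, this gives
$$[\tilde z_n^i]\lesssim1,\qquad[\tilde z_n^{\ell,\mathrm F}-\tilde z_n^{\ell,\mathrm C}]\lesssim Nh_\ell.$$
Below level $L$, we have $z=\tilde z$. These levels contribute $O(N\sum_\ell h_\ell)=O(N)$ to $\widehat C_n/\Pi_n^2$.

On level $L$, linearity gives $z_n^{\mathrm F}=b+\tilde z_n^{\mathrm F}$ and $z_n^{\mathrm C}=(1+\delta_n)b+\tilde z_n^{\mathrm C}$, where
$$1+\delta_n=(A_{L-1}/A_L)^n(1+\delta).$$
Since $\delta-O(Nh_L)\le\delta_n\le\delta$, we have $\delta_n\ge\delta/2$ for large $T$. The contribution of level $L$ is then
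$$-\bigl\langle\delta_nb+\tilde z_n^{\mathrm C}-\tilde z_n^{\mathrm F},\ (2+\delta_n)b+\tilde z_n^{\mathrm C}+\tilde z_n^{\mathrm F}\bigr\rangle\le-TN+O(TNh_L^{1/2}).$$
Fix $T$ large, and then take $\epsilon$ small. The total is at most $-6/A_*$, which closes the induction.

By (13), both $|K_{N-1}|$ and $|1-K_{N-1}|$ are at least $6\Pi_{N-1}^2\ge\exp(3^{N-1})$ on the event. Lemma 1 and (15) prove the theorem, since $L+\log J_0\lesssim R$. ∎

*Proof of theorem 4.* Constants may now depend on $L$ and the $J_\ell$. By (10), the anomalies $X_n=(X_n^i)_i$ form a time-homogeneous Markov chain. Let $\mathcal D$ be the event that $\max_i[X_n^i]\to\infty$. We first show that the probability of $\mathcal D$ is bounded away from zero, uniformly over starting states in any bounded set.

On such a set, the gain is bounded. The pair $(w_k,w_{k-1})$ has a positive density. Hence, for any $T$, there is a uniformly positive probability that the next state has $[X^{k,\mathrm C}]\ge T$ while all other $[X^i]$ are bounded independently of $T$. Restart time at this state.

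For a large $c_5$, the subsequent inputs satisfy $[\Xi_n],[W_{n+1}^i]\le c_5(n+1)$ on all levels and for all $n$, with probability at least $\frac12$. As long as the preceding steps are negative, $\Pi_n$ grows at least geometrically. This follows from (13) for the standard gain and from $A_*>1$ for the clipped gain. The total forcing in (12) is thus bounded independently of $T$.

Since $|\theta_{k,\mathrm C}|=1$, we get $[z_n^{k,\mathrm C}]\ge T-O(1)$, while all other $[z_n^i]$ are $O(1)$. For large $T$, step $n$ is negative too. By induction, all steps are negative, and $[X_n^{k,\mathrm C}]=\Pi_n[z_n^{k,\mathrm C}]\to\infty$. This proves the uniform lower bound.

By Lévy's zero–one law, $\mathbb P(\mathcal D\mid X_0,\dots,X_n)\to\mathbf 1_{\mathcal D}$ almost surely. Outside $\mathcal D$, the chain visits some bounded set infinitely often, so these conditional probabilities cannot tend to zero. Hence $\mathbb P(\mathcal D)=1$. ∎

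**Remark 2 (Normalization).** In [6], sample covariances are divided by $J_\ell$ rather than $J_\ell-1$. All four theorems hold with that convention. In section 5, the outlier's contribution gains a factor in $[\frac12,1]$. In lemma 4, the additional term has norm $O(p/R)$ by (11). In section 7, one uses $[X]=|X|/\sqrt{J_\ell}$.

## 8 Conclusions

Removing negative eigenvalues only from the inverted matrix keeps the multilevel gain well defined, but it allows the mean error to explode after logarithmically many steps. For stable linear filters, this horizon is sharp, and a typical run stays accurate far beyond it. Clipping the numerator as well gives these filters a time-uniform $O(\epsilon)$ error with no additional model evaluations. For unstable dynamics, theorem 4 shows that even the clipped filter can diverge almost surely.

Some cases remain open. Outside assumption 4, and for $\beta<4\gamma$, we only place the constant in the horizon between $\nu$ and $2$. For EKI and nonlinear filters, we prove explosion but no matching accuracy bound. Our results do not cover partially observed filters, EKI with $I^+$ applied to the joint covariance of $(u,\mathcal G(u))$, ensemble Kalman sampling, or the adaptive steps used in the Darcy experiments of [1].

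## A Verification of the assumptions for specific models

Consider $\mathrm du=\lambda u\,\mathrm dt+\sigma\,\mathrm dB_t$ with $\sigma>0$, observed directly at integer times, with bounded data. Rescaling the state makes $\Gamma=1$. The schemes below use step size $2^{-\ell}$ and give
$$\mathcal G_\ell(u)=A_\ell u+\sigma\int_0^1\varphi_\ell\,\mathrm dB,$$
where $\varphi_\ell$ is constant on each of the $2^\ell$ time cells.

**Forward Euler.** The experiment in [1, Section 7.1] has $\lambda=-1$ and uses the Milstein scheme, which here equals forward Euler. The coefficients $A_\ell=(1-2^{-\ell})^{2^\ell}$ increase from $0$ to $\exp(-1)$. On cell $j$, we have $\varphi_\ell=(1-2^{-\ell})^{2^\ell-j}\ge\frac14$, with $\varphi_0=1$. Both $A_\ell$ and $\varphi_\ell$ converge at rate $2^{-\ell}$, so assumption 3 holds with $\beta=2$.

The two values of $\varphi_\ell$ within a coarse cell differ by at least $2^{-\ell}/4$. Its $L^2$ distance from the span of $\varphi_{\ell-1}$ is therefore at least $2^{-\ell}/8$. The covariance determinant of $(w_\ell,w_{\ell-1})$ is thus at least $\sigma^44^{-\ell}/1024$, and assumption 4 holds. Since $\gamma=1$, corollary 1 gives the horizon $(\frac53+o(1))\log_3\epsilon^{-1}$.

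**Backward Euler.** For $\lambda<1$ with $\lambda\ne0$, the coefficients $A_\ell=(1-\lambda2^{-\ell})^{-2^\ell}$ are positive and decreasing. The function $\varphi_0$ is a nonzero constant and $\varphi_1$ is not constant, so $(w_1,w_0)$ has nonsingular covariance. Theorem 4 applies with $k=1$ for every $L\ge1$, including to the stable case $\lambda=-1$. For $0<\lambda<1$, we have $A_0>1$, and the clipped filter also diverges almost surely.

## References

[1] A. Bouillon, T. Ingelaere, G. Samaey. Single-ensemble multilevel Monte Carlo for discrete ensemble Kalman methods. arXiv:2405.10146.

[2] A. Bouillon, G. Samaey. Convergence of a single-ensemble multilevel scheme for McKean–Vlasov SDEs. arXiv:2609.10000.

[3] A. Chernov, H. Hoel, K. J. H. Law, F. Nobile, R. Tempone. Multilevel ensemble Kalman filtering for spatio-temporal processes. *Numer. Math.* 147, 2021.

[4] P. Del Moral, E. Horton. A theoretical analysis of one-dimensional discrete generation ensemble Kalman particle filters. arXiv:2107.01855.

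[5] P. Del Moral, B. Nasri, B. Rémillard. Fluctuations and long-time stability of multivariate ensemble Kalman filters. arXiv:2601.17392.

[6] H. Hoel, K. J. H. Law, R. Tempone. Multilevel ensemble Kalman filtering. *SIAM J. Numer. Anal.* 54, 2016. Equation numbers refer to arXiv:1502.06069.

[7] M. Hutzenthaler, A. Jentzen, P. E. Kloeden. Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. *Proc. R. Soc. A* 467, 2011.

[8] M. Hutzenthaler, A. Jentzen, P. E. Kloeden. Divergence of the multilevel Monte Carlo Euler method for nonlinear stochastic differential equations. *Ann. Appl. Probab.* 23, 2013.

[9] D. Kelly, A. J. Majda, X. T. Tong. Concrete ensemble Kalman filters with rigorous catastrophic filter divergence. *Proc. Natl. Acad. Sci. USA* 112, 2015.

[10] H. Y. Tan, Y. Chen. Geometric ergodicity of affine invariant ensemble Langevin and its discrete time variants. arXiv:2609.03326.

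[11] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[12] Numerical study of high-dimensional covariance estimation and localization for data assimilation. arXiv:2508.18299.
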